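# The Exterior Newton Method for Quadratic Programming without Primal Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Liu proved that their exterior Newton method for strictly convex quadratic programs with equality constraints and finite bounds converges on primal nondegenerate problems. They asked whether this assumption can be removed. We show that it can, with no change to the method. On every feasible strictly convex problem the primal and dual iterates converge to a solution at least R-linearly, even if the multiplier set is unbounded. On every infeasible one, infeasibility is detected after finitely many iterations. Both results extend to positive semidefinite Hessians, linear programs included, if the linear term avoids finitely many hyperplanes and one step length parameter is less than one. In both settings, convergence is Q-quadratic from every admissible starting point for all linear terms outside a finite union of hyperplanes. An example shows that the linear rate cannot be improved in general.

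**Keywords:** convex quadratic programming, exterior methods, Newton methods, degeneracy, rate of convergence

## 1. Introduction

This paper concerns the quadratic programming (QP) problem

$$
\begin{aligned}\min_{x\in\Re^n}\quad&\Big\{q(x):=\tfrac12x^THx+c^Tx\Big\}\\ \text{subject to}\quad&Ax=b,\quad -e\le x\le e.\end{aligned}\tag{1.1}
$$

Here $H$ is symmetric positive semidefinite, $A\in\Re^{m\times n}$ has rank $m<n$, and $e$ is the vector of ones.

For positive definite $H$, Coleman and Liu [3] solve (1.1) by minimizing a piecewise quadratic dual function. An iteration of their exterior Newton method consists of one KKT-like linear system and one line search. The method extends that of Coleman and Hulbert [1] and is closely related to the $\ell_1$ algorithm of Coleman and Li [2].

The main theorem of [3] (Theorem 4.15) gives convergence on feasible problems that are *primal nondegenerate*. This means that the columns of $A$ with $|x_i|\ne1$ have rank $m$, at the solution and at every other root of the complementarity equations. Quadratic convergence is proved when strict complementarity holds as well. Two questions are left open in [3]: whether nondegeneracy can be removed, and whether semidefinite $H$ can be treated.

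We answer the first question completely, and the second for generic $c$. Suppose that $H$ is positive definite on the null space of $A$, or else that $c$ avoids the finitely many hyperplanes specified in Section 2 and the step length parameter $\tau_1$ is less than one. We prove the following for every admissible starting point.

1. If (1.1) is infeasible, the infeasibility test of [3] succeeds after finitely many iterations (Corollary 4.7).
2. If (1.1) is feasible, the primal and dual iterates converge at least R-linearly to a KKT point (Theorem 5.4). Neither primal nondegeneracy, nor strict complementarity, nor a strictly feasible point is needed.
3. The convergence is Q-quadratic if the limit satisfies a rank condition weaker than strict complementarity (Theorem 6.2). The condition is automatic when $H=0$. For any fixed $H,A,b$, it holds for all $c$ outside a finite union of hyperplanes (Corollary 6.3).

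Primal nondegeneracy is not itself generic in $c$. If the feasible polytope has a degenerate vertex, as assignment polytopes do, that vertex is optimal for an open set of vectors $c$.

Degeneracy has been studied for many other methods. Tseng and Luo [17], Sun [15], and Monteiro and Tsuchiya [10] analyze interior affine scaling without nondegeneracy, under restrictions on the step. Mascarenhas [9] shows that affine scaling can fail when the steps go very close to the boundary. Fast local convergence on degenerate problems has been obtained by modifying the scaling and the step [8], by following a central path [14], and, in a dual semismooth Newton method, by moving to an extreme dual point [6]. Nghia, Vo and Vu [12] obtain finite termination by solving a QP subproblem exactly in each iteration. We claim no better complexity than these algorithms. Their analyses do not cover the exterior method, whose iterates cross the coordinate hyperplanes, come arbitrarily close to them, and are never recentered. To our knowledge, [3] has remained the best result for this method.

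The main difficulty is that the dual level sets may be unbounded and the limiting Newton matrix singular. We use estimates that are independent of the scaling matrix, as in [17]. With them we show that the step lengths stay away from zero before we know that the dual iterates are bounded. Boundedness and the rate of convergence then follow together.

Superscripts count iterations and are often dropped; a superscript $+$ marks the next iterate. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_H=(v^THv)^{1/2}$. For an index set $\mathcal B$, the complement is $\mathcal B^c$ and $v_{\mathcal B}$ is the corresponding subvector. The letters $C$ and $\epsilon$ denote positive constants that may change from line to line. They may depend on the data, the parameters and the starting point, but not on the iteration.

Sections 2 and 3 describe the dual problem and the algorithm without using $H^{-1}$. Sections 4, 5 and 6 treat global, linear and quadratic convergence, and Section 7 contains concluding remarks.

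To state the optimality conditions, let

$$
\mathcal M:=\{p=(x,y,w): Ax=b,\ y=Hx+c-A^Tw\}.
$$

A point $p\in\mathcal M$ is a *KKT point* if $-e\le x\le e$ and $x_i=-\operatorname{sign}(y_i)$ whenever $y_i\neq0$. The solutions of (1.1) are exactly the $x$-components of the KKT points.

## 2. The dual problem

We write the dual of (1.1) as

$$
\min_{p\in\mathcal M}\Big\{f(p):=\tfrac12x^THx-b^Tw+\|y\|_1\Big\}.\tag{2.1}
$$

For positive definite $H$, this $f$ is the dual function of [3]. Standard duality takes the following form.

**Theorem 2.1.** *If $p\in\mathcal M$ and $Av=b$, then*

$$
f(p)+q(v)=\tfrac12\|x-v\|_H^2+\sum_i\big(|y_i|+v_iy_i\big).\tag{2.2}
$$

*Hence $f(p)\ge-q(v)$ for every feasible $v$. If $x^*$ solves (1.1), the minimum in (2.1) is $f^*=-q(x^*)$.*

**Proof:** Substitute $v^Ty=v^THx+c^Tv-b^Tw$ to get (2.2). Its right side is nonnegative for feasible $v$, and it vanishes when $p$ is a KKT point and $v=x$. □

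The subspace parallel to $\mathcal M$ is

$$
\mathcal L:=\{h=(h_x,h_y,h_w): Ah_x=0,\ h_y=Hh_x-A^Th_w\}.
$$

It has dimension $n$. For $h,h'\in\mathcal L$,

$$
h_x^Th'_y=h_x^THh'_x=h_y^Th'_x,\qquad \|h\|\le C(\|h_x\|+\|h_y\|).\tag{2.3}
$$

Let $\mathcal K:=\{v:Hv=0,\ Av=0\}$. A *circuit* is a vector $v\in\mathcal K$ with $\|v\|_1=1$ whose support is minimal, under inclusion, among nonzero vectors of $\mathcal K$. There are finitely many circuits.

**Definition.** Problem (1.1) is *regular* if $c^Tv\ne0$ for every circuit $v$. An index set $\mathcal B$ is *determining* if $v\in\mathcal K$ and $v_{\mathcal B}=0$ imply $v=0$.

If $\mathcal K=\{0\}$, and in particular if $H$ is positive definite, every problem is regular and every index set is determining. In general, regularity excludes finitely many hyperplanes of vectors $c$ and does not involve $b$. A superset of a determining set is determining.

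**Lemma 2.2.** *If (1.1) is regular, there is $\eta>0$ such that $\{i:|y_i|\ge\eta\}$ is determining for every $p\in\mathcal M$.*

**Proof:** Let $\eta$ be the least value of $|c^Tv|$ over all circuits, or $1$ if there are none. If the set were not determining, some circuit $v$ would vanish on it. Then $|c^Tv|=|y^Tv|<\eta$, which is impossible. □

**Lemma 2.3.** *Let $\mathcal B$ be determining.*

(i) *There is a matrix $G_{\mathcal B}$ such that $v=G_{\mathcal B}\big(Av,\ v_{\mathcal B},\ (Hv-A^T\lambda)_{\mathcal B^c}\big)$ for all $v\in\Re^n$ and $\lambda\in\Re^m$. In particular,*

$$
\|h_x\|\le C\big(\|(h_x)_{\mathcal B}\|+\|(h_y)_{\mathcal B^c}\|\big)\quad\text{for all }h\in\mathcal L.\tag{2.4}
$$

(ii) *For every vector $a$ indexed by $\mathcal B^c$ there is $h\in\mathcal L$ with $(h_y)_{\mathcal B^c}=a$ and $\|h\|\le C\|a\|$.*

**Proof:** If the three blocks in (i) vanish, then $v^THv=v^T(Hv-A^T\lambda)=0$. Thus $v\in\mathcal K$, and so $v=0$. Hence $v$ is a linear function of the three blocks.

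For (ii), suppose that $v_{\mathcal B}=0$ and $v^Th_y=0$ for all $h\in\mathcal L$. The choices with $h_x=0$ give $Av=0$. The choice $h=(v,Hv,0)$ then gives $Hv=0$, so $v=0$. The map $h\mapsto(h_y)_{\mathcal B^c}$ is therefore onto and has a linear right inverse. □

**Corollary 2.4.** *A regular problem has at most one solution, and almost every $p\in\mathcal M$ has $y_i\ne0$ for all $i$.*

**Proof:** Let $p$ be a KKT point and $v$ a solution. By (2.2), $x-v$ lies in $\mathcal K$ and vanishes on the support of $y$. Lemma 2.2 gives $v=x$. If the affine function $y_i$ vanished on all of $\mathcal M$, then $\{i\}^c$ would be determining, contrary to Lemma 2.3(ii). □

## 3. The algorithm

Fix $\rho,\tau_2\in(0,1)$ and $\tau_1,\phi>0$. A point $p\in\mathcal M$ is *admissible* if $y$ has no zero component.

### 3.1. The search direction

At an admissible point put $Y=\operatorname{diag}(y)$, $\sigma=\operatorname{sign}(y)$, $d=x+\sigma$, and

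$$
\nu=\frac{\|Yd\|}{\phi}+\sum_i\max\{|x_i|-1,0\},\qquad\theta=\frac{\nu}{\rho+\nu},\qquad\delta_i=\theta+(1-\theta)|d_i|.\tag{3.1}
$$

In [3], $\phi$ is the initial value of $\|Yd\|$. If $\nu=0$, then $p$ is a KKT point. Otherwise $|d_i|\le2+\nu$ and $\rho<1$ give

$$
0<\theta\le\delta_i\le2.\tag{3.2}
$$

Let $D=\operatorname{diag}(\delta)$ and $W=|Y|^{-1}D$. The search direction is defined by

$$
s\in\mathcal L,\qquad s_x+Ws_y=-d.\tag{3.3}
$$

With $s_y=|Y|D^{-1/2}\tilde s$ and $s_x=-d-D^{1/2}\tilde s$, this is the KKT-like system of [3]:

$$
\begin{bmatrix}D^{1/2}HD^{1/2}+|Y|&D^{1/2}A^T\\AD^{1/2}&0\end{bmatrix}\begin{bmatrix}\tilde s\\s_w\end{bmatrix}=-\begin{bmatrix}D^{1/2}Hd\\Ad\end{bmatrix}.
$$

We use the following result of Dikin [5], Stewart [13] and Todd [16]: *if $M$ has full column rank, then $(M^TEM)^{-1}M^TE$ is bounded over all positive definite diagonal matrices $E$.*

**Lemma 3.1.** *There is a constant $\chi$, depending only on $H$ and $A$, with the following property. For every positive definite diagonal $W$ and every $a\in\Re^n$, the equation $\xi_x+W\xi_y=a$ has a unique solution $\xi\in\mathcal L$, and*

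$$
\|\xi_x\|\le\chi\|a\|,\qquad\|\xi_y\|\le(1+\chi)\|W^{-1}a\|.
$$

**Proof:** If $a=0$, then $\|\xi_x\|_H^2+\xi_y^TW\xi_y=0$ by (2.3), and hence $\xi=0$. Since $\dim\mathcal L=n$, existence and uniqueness follow.

Let the columns of $Z$ be an orthonormal basis of the null space of $A$, and write $\xi_x=Zv$. Then

$$
(Z^THZ+Z^TW^{-1}Z)v=Z^TW^{-1}a.
$$

The quoted result, with $M=\begin{bmatrix}H^{1/2}Z\\Z\end{bmatrix}$ and $E=\operatorname{diag}(I,W^{-1})$, gives the first bound.

For the second, let $\xi'\in\mathcal L$ solve $\xi'_x+W\xi'_y=\xi_y$. By (2.3),

$$
\|\xi_y\|^2=(\xi'_y)^T(\xi_x+W\xi_y)=(\xi_y-\xi'_x)^TW^{-1}a\le(1+\chi)\|\xi_y\|\,\|W^{-1}a\|.\qquad\square
$$

Define

$$
\hat x=x+s_x,\qquad g_i=1+\sigma_ix_i,\qquad\hat g_i=1+\sigma_i\hat x_i,\qquad u_i=-(s_y)_i/y_i.
$$

Equations (3.3) and (2.3) give

$$
\hat g_i=\delta_iu_i,\qquad\gamma:=-d^Ts_y=\|s_x\|_H^2+\sum_i|y_i|\delta_iu_i^2.\tag{3.4}
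$$

With (3.2), it follows that

$$
\|s_x\|_H^2\le\gamma,\qquad|y_i|\hat g_i^2\le2\gamma.\tag{3.5}
$$

If $s_y=0$, then $\hat x=-\sigma$ and $p+s$ is a KKT point. This cannot happen when $\mathcal K=\{0\}$ and $\nu>0$. If $s_y\ne0$, then $\gamma>0$.

### 3.2. The step length

The function $\psi(t)=f(p+ts)$, $t\ge0$, is convex. Its *break points* are the numbers $1/u_i$ with $u_i>0$, and its right derivative is

$$
\psi'_+(t)=-\gamma+t\|s_x\|_H^2+2\sum_{j:\,tu_j\ge1}|y_j|u_j.\tag{3.6}
$$

Let $\tilde\alpha$ be the smallest minimizer of $\psi$ on $[0,1+\theta\tau_1]$. Let $\beta$ be the largest break point strictly below $\tilde\alpha$, or $0$ if there is none. The step length is

$$
\alpha=\begin{cases}\beta+\max(\tau_2,1-\theta)(\tilde\alpha-\beta),&\text{if }\tilde\alpha\text{ is a break point},\\\tilde\alpha,&\text{otherwise}.\end{cases}\tag{3.7}
$$

Since $\alpha$ is not a break point, $y_i^+=(1-\alpha u_i)y_i\ne0$ for all $i$.

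**Algorithm Exterior-Newton** [3]

Choose an admissible $p^0$. For $k=0,1,2,\dots$

1. Evaluate (3.1). If $\nu^k=0$, stop with $p^k$.
2. Solve (3.3). If $s_y^k=0$, stop with $p^k+s^k$.
3. Compute $\alpha^k$ from (3.7) and set $p^{k+1}=p^k+\alpha^ks^k$.

For positive definite $H$ these are exactly the iterates of [3]. The next lemma collects line search estimates adapted from that paper. Part (iii) isolates the computation in the proof of its Theorem 4.11.

**Lemma 3.2.** *Let $\mu=\max\{1,u_1,\dots,u_n\}$.*

(i) $\max(\tau_2,1-\theta)/\mu\le\alpha\le1+\theta\tau_1$.

(ii) $f(p)-f(p^+)\ge\tau_2\gamma/(2\mu)$.

(iii) *If $u_i>1$, and $\hat g_j>2$ for every $j$ with $u_j\ge u_i$, then $y_i$ changes sign.*

**Proof:** For $t<1/\mu$ we have $\psi'_+(t)\le-(1-t)\gamma<0$. Hence $\tilde\alpha\ge1/\mu$, and (i) follows from (3.7). Since $\psi$ decreases on $[0,\tilde\alpha]$,

$$
\psi(\alpha)\le\psi(\tau_2/\mu)\le\psi(0)-\tau_2\gamma/(2\mu),
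$$

which is (ii). Under the hypotheses of (iii), equations (3.4) and (3.6) give

$$
\psi'_+(1/u_i)\le\sum_{j:\,u_j\ge u_i}|y_j|u_j(2-\hat g_j)<0.
$$

Thus $\tilde\alpha>1/u_i$, and so $\alpha>\beta\ge1/u_i$. □

If $\tau_1<1$, put $\kappa=(1-\tau_1)/(1+\tau_1)$. Then $|1-\alpha|\le1-\kappa\alpha$, because $0<\alpha\le1+\tau_1$. Since $x^+=(1-\alpha)x+\alpha\hat x$, we obtain

$$
\|x^+-v\|\le(1-\kappa\alpha)\|x-v\|+\alpha\|\hat x-v\|\quad\text{for every }v.\tag{3.8}
$$

## 4. Global convergence and detection of infeasibility

The following assumption is in force for the rest of the paper. It always holds when $H$ is positive definite.

**Assumption A.** Either $\mathcal K=\{0\}$, or (1.1) is regular and $\tau_1<1$.

The algorithm can stop only at a KKT point, so we consider an infinite sequence of iterates. The values $f^k=f(p^k)$ are strictly decreasing.

**Theorem 4.1.** *Under Assumption A, suppose $\{f^k\}$ is bounded below. Then (1.1) is feasible, $f^k\to f^*$, and $x^k$ converges to the solution $x^*$.*

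We prove the theorem after five lemmas. The first three deal with the case in which $\theta^k$ stays away from zero. None of them assumes that $\{y^k\}$ is bounded.

**Lemma 4.2.** *There is a finite set $\mathcal C\subset\Re^n$ such that $\operatorname{dist}(\hat x,\mathcal C)\le C(\gamma^{1/3}+\gamma^{1/2})$ at every iteration.*

**Proof:** Let $t=\min(\eta,\gamma^{1/3})$ and $\mathcal B=\{i:|y_i|\ge t\}$. This set is determining. For $i\in\mathcal B$, (3.5) gives $|\hat x_i+\sigma_i|\le(2\gamma/t)^{1/2}$. For $i\notin\mathcal B$,

$$
|(H\hat x+c-A^Tw)_i|=|(y+Hs_x)_i|\le t+C\gamma^{1/2}.
$$

By Lemma 2.3(i), $\hat x$ lies within the stated distance of $G_{\mathcal B}(b,-\sigma_{\mathcal B},-c_{\mathcal B^c})$. There are finitely many points of this form. □

**Lemma 4.3.** *Suppose $\{f^k\}$ is bounded below and $\theta^k\ge\theta_0>0$ for all $k$. Then $\gamma^k\to0$, and $\{x^k\}$ and $\{\hat x^k\}$ converge to a common limit $\bar x$.*

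**Proof:** Lemma 4.2, (3.2) and (3.4) give $\|u\|\le C(1+\sqrt\gamma)$. By Lemma 3.2(ii), the numbers $\gamma^k/(1+\sqrt{\gamma^k})$ are summable, so $\gamma^k\to0$. Hence $\{u^k\}$ is bounded and $\alpha^k\ge\alpha_0>0$.

Let $\mathcal B^k=\{i:|y^k_i|\ge\eta\}$. For $i\in\mathcal B^k$ we have $|\hat g_i^k|\le(2\gamma^k/\eta)^{1/2}$, so $|\alpha^ku_i^k|\le\frac12$ when $k$ is large. Then $\sigma_i^{k+1}=\sigma_i^k$ and $|y_i^{k+1}|\ge\eta/2$, whence $|\hat g_i^{k+1}|\le(4\gamma^{k+1}/\eta)^{1/2}$. The vectors

$$
v^k:=\hat x^{k+1}-\hat x^k=s_x^{k+1}+(\alpha^k-1)s_x^k
$$

therefore satisfy $\|v^k_{\mathcal B^k}\|\to0$. They also satisfy $Av^k=0$ and, by (3.5), $Hv^k\to0$. Applying (2.4) to $(v^k,Hv^k,0)$ gives $v^k\to0$.

Thus $\{\hat x^k\}$ approaches the finite set $\mathcal C$ and its increments tend to zero. It must converge to some $\bar x\in\mathcal C$.

If $\mathcal K=\{0\}$, then $\|s_x\|\le C\|s_x\|_H\to0$. Otherwise (3.8) gives

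$$
\|x^{k+1}-\bar x\|\le(1-\kappa\alpha_0)\|x^k-\bar x\|+2\|\hat x^k-\bar x\|.
$$

In both cases $x^k\to\bar x$. □

**Lemma 4.4.** *Under the hypotheses of Lemma 4.3, $\bar x$ solves (1.1) and $f^k\to f^*$.*

**Proof:** We first prove feasibility, using the sign argument of [3, Theorem 4.11]. Suppose $|\bar x_i|=1+2a$ with $a>0$. For all large $k$, the number $\hat x_i^k$ has the sign of $\bar x_i$ and modulus greater than $1+a$. So $|\hat g_i^k|>a$, and $y_i^k\to0$ by (3.5).

If $\sigma_i^k\bar x_i<0$ at such a $k$, then $u_i^k<0$. In that case $y_i$ keeps its sign and grows in modulus, at this iteration and, by induction, at all later ones. This is impossible. Hence

$$
\sigma_i^k=\operatorname{sign}(\bar x_i)\quad\text{for all large }k,\tag{4.1}
$$

and $g_i^k\to2+2a$.

Let $\omega_k(t)=t/(\theta^k+(1-\theta^k)|t|)$. Then $\omega_k(1)=1$ and $\omega_k'(t)\ge\theta_0/(1+|t|)^2$. For large $k$ it follows that

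$$
\omega_k(g_i^k)\ge\omega_k(2+a)+\epsilon\ge1+\epsilon.
$$

Moreover, $|u_j^k-\omega_k(g_j^k)|\le\|s_x^k\|/\theta_0\to0$ for every $j$. So for large $k$ we have $u_i^k>1$, and $u_j^k\ge u_i^k$ implies $g_j^k>2+a$ and hence $\hat g_j^k>2$. By Lemma 3.2(iii), $y_i$ changes sign, contrary to (4.1). Thus $\bar x$ is feasible.

By (2.2),

$$
f^k+q(\bar x)=\tfrac12\|x^k-\bar x\|_H^2+\sum_i|y_i^k|(1+\sigma_i^k\bar x_i).
$$

The factors $1+\sigma_i^k\bar x_i$ take finitely many values. When such a factor is nonzero and $k$ is large, $|\hat g_i^k|\ge\epsilon$, so $|y_i^k|\le C\gamma^k$. Hence $f^k\to-q(\bar x)$, and Theorem 2.1 shows that $\bar x$ is optimal. □

**Lemma 4.5.** *If $\theta^k\to0$ along a subsequence, then (1.1) is feasible, $f^k\to f^*$, and $x^k\to x^*$ along that subsequence.*

**Proof:** Along the subsequence $\nu^k\to0$. So $x^k$ is bounded there, and each of its limit points $\bar x$ is feasible. Also $f^k+q(x^k)=(y^k)^Td^k\to0$ there, by (2.2) and (3.1). Since $\{f^k\}$ is monotone, $f^k\to-q(\bar x)$. Theorem 2.1 and Corollary 2.4 give $\bar x=x^*$. □

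For a feasible problem we define, at each iteration,

$$
z=x-x^*,\quad\hat z=\hat x-x^*,\quad\bar d=x^*+\sigma,\quad\mathcal N=\{i:\bar d_i\ne0\},\quad\Delta=f(p)-f^*.
$$

Thus $d=z+\bar d$ and $\bar d_iy_i=|\bar d_i||y_i|$. The vector $\bar d$ takes finitely many values. From (2.2),

$$
\Delta=\tfrac12\|z\|_H^2+\bar d^Ty,\qquad\|z\|_H^2\le2\Delta,\qquad\|y_{\mathcal N}\|\le C\Delta.\tag{4.2}
$$

**Lemma 4.6.** *Suppose (1.1) is feasible and $\Delta^k\to0$. For all large $k$,*

$$
\delta_i\ge\epsilon\quad(i\in\mathcal N),\qquad\|W^{-1}\bar d\|\le C\|y_{\mathcal N}\|,\tag{4.3}
$$

$$
\|s_y\|+\|\hat z\|\le C(\|z\|_H+\|y_{\mathcal N}\|)\le C\sqrt\Delta.\tag{4.4}
$$

**Proof:** Suppose $\delta_i\to0$ along a subsequence on which $i\in\mathcal N$. On that subsequence $\theta\to0$, so $z\to0$ by Lemma 4.5, and $\delta_i-|\bar d_i|\to0$. This is impossible because $\bar d_i$ takes finitely many nonzero values. Hence (4.3) holds.

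The vector $\xi=s+(z,Hz,0)$ lies in $\mathcal L$ and satisfies

$$
\xi_x=\hat z,\qquad\xi_x+W\xi_y=W(Hz-W^{-1}\bar d).
$$

Lemma 3.1 bounds $\|\xi_y\|$, and hence $\|s_y\|$, by $C(\|z\|_H+\|y_{\mathcal N}\|)$.

For large $k$, the determining set $\mathcal B=\{i:|y_i|\ge\eta\}$ is disjoint from $\mathcal N$, by (4.2). So (3.3) gives $\|\hat z_{\mathcal B}\|=\|(Ws_y)_{\mathcal B}\|\le2\|s_y\|/\eta$. Now apply (2.4) to $\xi$, and use (4.2). □

**Proof of Theorem 4.1:** If $\inf_k\theta^k>0$, apply Lemmas 4.3 and 4.4. Otherwise Lemma 4.5 shows that the problem is feasible, that $\Delta^k\to0$, and that a subsequence of $\{z^k\}$ tends to zero.

If $\mathcal K=\{0\}$, then $z^k\to0$ by (4.2). If not, (3.8) gives

$$
\|z^{k+1}\|\le\max\{\|z^k\|,\|\hat z^k\|/\kappa\}.
$$

Since $\hat z^k\to0$ by (4.4), the whole sequence $\{z^k\}$ tends to zero. □

For infeasible problems, [3] proves that $\{y^k\}$ is unbounded under primal nondegeneracy and proposes the test below as a sufficient condition. The test is also necessary.

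**Corollary 4.7.** *Under Assumption A, problem (1.1) is infeasible if and only if*

$$
-f^k>\tfrac12\sum_{i,j}|H_{ij}|+\|c\|_1\quad\text{for some }k.
$$

**Proof:** The right side bounds $q$ on the box, so the inequality excludes feasibility by Theorem 2.1. On an infeasible problem the algorithm does not stop, and $f^k\to-\infty$ by Theorem 4.1. □

## 5. Linear convergence

From now on (1.1) is feasible. Theorems 2.1 and 4.1 give $z^k\to0$ and $\Delta^k\to0$. We first construct a comparison direction. We then use it twice, to bound the step length and to bound the decrease in $f$.

**Lemma 5.1.** *There are $t_0,C>0$ with the following property. If $p\in\mathcal M$, $0<t\le t_0$ and $\|z\|_H\le t$, then some $h\in\mathcal L$ satisfies*

$$
h_x=-z,\qquad(h_y)_i=-y_i\ \text{ if }|y_i|<t,\qquad|(h_y)_i|\le C\min(t,|y_i|)\ \text{ for all }i.
$$

**Proof:** Let $\mathcal I=\{i:|y_i|<t\}$, and consider the linear system

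$$
(Hx^*+c-A^Tw')_{\mathcal I}=0
$$

in the unknown $w'$. Its residual at $w'=w$ is $(y-Hz)_{\mathcal I}$, which has norm at most $Ct$.

There are finitely many such systems, and the residual of an inconsistent one is bounded away from zero. If $t_0$ is small enough, our system is therefore consistent, and it has a solution with $\|w'-w\|\le Ct$. Take $h=(x^*,Hx^*+c-A^Tw',w')-p$. Then $(h_y)_{\mathcal I}=-y_{\mathcal I}$ and $\|h_y\|\le Ct$. □

The next lemma is the central estimate. The factor $\frac12$ is familiar from Monteiro and Wright's analysis [11] of interior-point steps without strict complementarity. Here the estimate holds with no centrality condition and no bound on $y$.

**Lemma 5.2.** *For all large $k$,*

$$
\|s_x+\tfrac12z\|\le C\theta.\tag{5.1}
$$

*Consequently $\{u^k\}$ is bounded, and*

$$
\alpha\ge\epsilon,\qquad\Delta-\Delta^+\ge\epsilon\gamma.\tag{5.2}
$$

**Proof:** Since $z$ and $s_x=\hat z-z$ are bounded, it suffices to prove (5.1) when $\theta<\frac12$. Then $\nu\le2\theta$, so $\|Yd\|\le C\theta$ and $g_i\ge-2\theta$. As $|d_i|=|g_i|$ is bounded,

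$$
|g_i-\delta_i|\le C\theta\quad\text{for all }i.\tag{5.3}
$$

Fix $t=\min(t_0,\eta)$ and let $\mathcal B=\{i:|y_i|\ge t\}$, a determining set. For large $k$ we have $\|z\|_H\le t$, $\mathcal B\cap\mathcal N=\emptyset$, and $|d_i|\ge\epsilon$ on $\mathcal N$. The last fact gives $\|y_{\mathcal N}\|\le C\theta$, and so $\|W^{-1}\bar d\|\le C\theta$ by (4.3).

Take $h$ from Lemma 5.1. By Lemma 2.3(ii), choose $h'\in\mathcal L$ with

$$
(h'_y)_{\mathcal B^c}=-(W^{-1}\bar d)_{\mathcal B^c},\qquad\|h'\|\le C\theta.
$$

The vector $\xi=h+h'-2s\in\mathcal L$ satisfies

$$
\xi_x+W\xi_y=a:=2d-z+h'_x+W(h_y+h'_y).
$$

For $i\notin\mathcal B$, (5.3) gives

$$
a_i=2d_i-z_i+(h'_x)_i-\sigma_i\delta_i-\bar d_i=\sigma_i(g_i-\delta_i)+(h'_x)_i=O(\theta).
$$

For $i\in\mathcal B$ we have $|z_i|=|d_i|\le\|Yd\|/t\le C\theta$, and hence $W_{ii}\le\delta_i/t\le C\theta$. Since $h_y+h'_y$ is bounded, $a_i=O(\theta)$ here too. By Lemma 3.1, $\xi_x=h'_x-z-2s_x$ is $O(\theta)$. This proves (5.1).

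Now let $\theta$ be arbitrary. For $i\notin\mathcal N$ we have $\sigma_iz_i=g_i$, so (5.1) gives $\hat g_i=\frac12g_i+O(\theta)$. Also $|g_i|\le\delta_i+\theta|g_i|\le C\delta_i$. Thus $u_i=\hat g_i/\delta_i$ is bounded. For $i\in\mathcal N$, boundedness follows from (4.3) and (4.4). Lemma 3.2 now gives (5.2). □

**Lemma 5.3.** *For all large $k$,*

$$
\Delta^{3/2}\le C\gamma\,(1+\|y\|)\big(\sqrt\Delta+\|z\|\big).
$$

**Proof:** Take $h$ from Lemma 5.1, this time with $t=\sqrt{2\Delta}$. By (4.2), this is allowed for large $k$, and $|y_i|<t$ on $\mathcal N$. Hence

$$
-d^Th_y=-z^Th_y-\bar d^Th_y=\|z\|_H^2+\bar d^Ty\ge\Delta.
$$

By (3.3) and (2.3), the left side equals $s_x^THh_x+s_y^TWh_y$. The Cauchy–Schwarz inequality and (3.4) give

$$
\Delta^2\le\gamma\Big(2\Delta+\sum_i\delta_i(h_y)_i^2/|y_i|\Big).\tag{5.4}
$$

The indices in $\mathcal N$ contribute at most $2\|y_{\mathcal N}\|_1\le C\Delta$ to the sum. For every other index, $\delta_i\le\theta+\|z\|$ and $(h_y)_i^2/|y_i|\le C\sqrt\Delta$.

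Finally, $\|Yd\|\le\Delta+\|y\|\|z\|$, and the sum of the bound violations is at most $\|z\|_1$. Therefore

$$
\theta\le\nu/\rho\le C\big(\Delta+(1+\|y\|)\|z\|\big).
$$

Substitute these estimates into (5.4) and divide by $\sqrt\Delta$. □

We can now prove the main theorem.

**Theorem 5.4.** *Let Assumption A hold and let (1.1) be feasible. From every admissible starting point, the algorithm either stops at a KKT point or converges to a KKT point $p^*=(x^*,y^*,w^*)$. In the latter case there are $C>0$ and $\zeta\in(0,1)$ such that*

$$
\|p^k-p^*\|\le C\zeta^k\quad\text{for all }k.
$$

*If $\mathcal K=\{0\}$, then in addition $f^k\to f^*$ Q-linearly.*

**Proof:** Put

$$
\Lambda=1+\|y\|,\qquad V=\max\{\|z\|,L\sqrt\Delta\}.
$$

If $\mathcal K=\{0\}$, choose the constant $L$ by (4.2) so that $\|z\|\le L\sqrt\Delta$ always. Otherwise choose it by (4.4) so that $\|\hat z\|\le\frac12\kappa L\sqrt\Delta$ for large $k$. We claim that, for large $k$,

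$$
V^+\le(1-\epsilon/\Lambda)V.\tag{5.5}
$$

If $\|z\|\le2L\sqrt\Delta$, then Lemma 5.3 and (5.2) give $\sqrt{\Delta^+}\le(1-\epsilon/\Lambda)\sqrt\Delta$. If $\|z\|>2L\sqrt\Delta$, then $L\sqrt{\Delta^+}\le V/2$. So $L\sqrt{\Delta^+}$ obeys the bound in (5.5), which settles the case $\mathcal K=\{0\}$. In the other case, (3.8) gives $\|z^+\|\le(1-\frac12\kappa\alpha)V$, and $\alpha$ is bounded away from zero by (5.2). This proves the claim.

By (4.4) and (2.3), $\|p^+-p\|\le CV$. Together with (5.5), this yields

$$
\log\Lambda^+-\log\Lambda\le\frac{\|y^+-y\|}{\Lambda}\le\frac{CV}{\Lambda}\le C(V-V^+).
$$

Summing over $k$ shows that $\{\Lambda^k\}$ is bounded. Then (5.5) shows that $V^k\to0$ Q-linearly, so $\{p^k\}$ converges R-linearly.

The limit lies in $\mathcal M$, has first component $x^*$, and has value $f^*$. By (2.2) it is a KKT point. When $\mathcal K=\{0\}$ we have $V=L\sqrt\Delta$, which gives the last assertion. □

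## 6. Quadratic convergence

Let $p^*$ be the limit in Theorem 5.4, and put

$$
\mathcal B_*=\{i:y_i^*\ne0\},\qquad\mathcal J_*=\{i:|x_i^*|=1\}.
$$

The set $\mathcal B_*$ is determining and is contained in $\mathcal J_*$. Strict complementarity means $\mathcal B_*=\mathcal J_*$. We require only

$$
Av=0,\quad v_{\mathcal B_*}=0\quad\Longrightarrow\quad v_{\mathcal J_*}=0.\tag{6.1}
$$

In words, the normals of the active bounds with zero multipliers lie in the span of the other active constraint normals.

Because the multipliers need not be unique, we measure the error by

$$
r=\|z_{\mathcal B_*}\|+\|y_{\mathcal B_*^c}\|\le2\|p-p^*\|.
$$

We prove that $r$ converges quadratically and then sum the steps. This plan follows the analysis of Levenberg–Marquardt methods at nonisolated solutions [4, 7, 18].

**Lemma 6.1.** *Suppose (6.1) holds. For all large $k$,*

(i) $\|z\|+\theta+\|s\|\le Cr$ *and* $\|\hat z_{\mathcal J_*}\|\le C\theta r$;

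(ii) $|u_i|\le Cr$ *for $i\notin\mathcal N$, and* $|u_i-1|\le Cr$ *for $i\in\mathcal N$*;

(iii) $\mathcal N=\mathcal B_*^c$.

**Proof:** For large $k$ and $i\in\mathcal B_*$ we have $\sigma_i=-x_i^*$ and $|y_i|\ge\epsilon$. In particular $\mathcal N\subseteq\mathcal B_*^c$.

Applying (2.4) to $p-p^*$ gives $\|z\|\le Cr$. The iterates are bounded, so $\|Yd\|\le Cr$ and $\theta\le Cr$. By (4.4) and (2.3), $\|s\|\le Cr$.

Let $i\in\mathcal B_*$. Then $|u_i|\le C\|s_y\|\le Cr$. Since $\theta\to0$, we also have $|d_i|\le C\|Yd\|\le C\theta$, so $\delta_i\le C\theta$. Hence $|\hat z_i|=\delta_i|u_i|\le C\theta r$. Because $A\hat z=0$, condition (6.1) gives $\|\hat z_{\mathcal J_*}\|\le C\|\hat z_{\mathcal B_*}\|$. This proves (i).

If $i\notin\mathcal N$, then $i\in\mathcal J_*$ and $|u_i|=|\hat z_i|/\delta_i\le|\hat z_i|/\theta\le Cr$. If $i\in\mathcal N$, then $g_i=|\bar d_i|+\sigma_iz_i>0$ for large $k$, and so

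$$
\hat g_i-\delta_i=\sigma_i(s_x)_i+\theta(g_i-1)=O(r).
$$

With (4.3), this proves (ii).

Take $k$ so large that (ii) holds, and $\alpha^l|u_i^l|\le\frac12$ for all $i\notin\mathcal N^l$, at every iteration $l\ge k$. If $i\notin\mathcal N^k$, then by induction $y_i$ keeps its sign and $i\notin\mathcal N^l$ for all $l\ge k$. Theorem 5.4 gives $\sum_lr^l<\infty$. Therefore

$$
y_i^*=y_i^k\prod_{l\ge k}(1-\alpha^lu_i^l)\ne0.
$$

So $i\in\mathcal B_*$, which proves (iii). □

**Theorem 6.2.** *Let Assumption A hold and let (1.1) be feasible. If the sequence of iterates is infinite and its limit satisfies (6.1), then*

$$
\|p^{k+1}-p^*\|\le C\|p^k-p^*\|^2\quad\text{for all large }k.
$$

**Proof:** Lemma 6.1 gives $\mu\le1+Cr$ and $\theta\le Cr$. By Lemma 3.2(i), $|1-\alpha|\le Cr$. Using Lemma 6.1 again,

$$
y_i^+=(1-\alpha u_i)y_i=O(r^2)\quad(i\notin\mathcal B_*),\qquad z_i^+=(1-\alpha)z_i+\alpha\hat z_i=O(r^2)\quad(i\in\mathcal B_*).
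$$

Thus $r^+\le Cr^2$, and eventually $r^+\le r/2$. It follows that

$$
\|p^{k+1}-p^*\|\le\sum_{l>k}\alpha^l\|s^l\|\le C\sum_{l>k}r^l\le Cr^{k+1}\le C\|p^k-p^*\|^2.\qquad\square
$$

Condition (6.1) refers to the limit, but it can be guaranteed by the data alone.

**Corollary 6.3.** *Fix $H,A,b$ so that (1.1) is feasible, and let $\tau_1<1$ if $\mathcal K\ne\{0\}$. There is a finite union of affine hyperplanes $\mathcal E\subset\Re^n$, depending only on $H,A,b$, with the following property. For every $c\notin\mathcal E$ and every admissible starting point, the algorithm stops at a KKT point or converges Q-quadratically to one. If $H=0$, this holds for every regular problem.*

**Proof:** If $H=0$, then $\mathcal K$ is the null space of $A$. For a regular problem, (6.1) then holds because $\mathcal B_*$ is determining.

In general, first put into $\mathcal E$ the hyperplanes $c^Tv=0$ given by the circuits. Next consider a determining set $\mathcal B$ and signs $\sigma_{\mathcal B}$ for which the affine set

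$$
\mathcal F=\{x:Ax=b,\ x_{\mathcal B}=-\sigma_{\mathcal B}\}
$$

has positive dimension. Write $\mathcal F=a+\operatorname{range}(Z)$, where $Z$ has full column rank. Since $\mathcal B$ is determining, $Z^THZ$ is positive definite. The minimizer of $q$ on $\mathcal F$ is

$$
x(c)=a-Z(Z^THZ)^{-1}Z^T(Ha+c).
$$

If row $j$ of $Z$ is nonzero, then $x_j(c)$ is a nonconstant affine function of $c$. Add the hyperplanes $x_j(c)=\pm1$ to $\mathcal E$, for each of the finitely many such choices of $\mathcal B$, $\sigma_{\mathcal B}$ and $j$.

Let $c\notin\mathcal E$, so that Assumption A holds. Suppose that (6.1) fails at the limit, and take $\mathcal B=\mathcal B_*$ and $\sigma_{\mathcal B}=\operatorname{sign}(y^*_{\mathcal B})$. Then $Z$ has a nonzero row $j\in\mathcal J_*$. Since $Z^T(Hx^*+c)=Z^Ty^*=0$, we have $x^*=x(c)$. Hence $|x_j(c)|=1$, contrary to $c\notin\mathcal E$. Theorem 6.2 therefore applies. □

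Some exceptional vectors $c$ are unavoidable, even for positive definite $H$.

**Example 6.4.** Let $n=2$, $H=I$, $A=[\,0\ \ 1\,]$, $b=0$ and $c=(1,0)^T$. The solution is $x^*=(-1,0)^T$, and $y_1=x_1+1$ on $\mathcal M$. Suppose $0<y_1\le1/(1+2\tau_1)$. Then $d_1=y_1$ and

$$
\delta_1=y_1+\theta(1-y_1)\ge(1+2\theta\tau_1)y_1.
$$

Since $(s_x)_1=(s_y)_1$, equation (3.3) gives

$$
0<u_1=\frac{y_1}{y_1+\delta_1}\le\frac1{2(1+\theta\tau_1)}.
$$

Thus $y_1/2\le y_1^+<y_1$. From every admissible starting point with $y_1^0$ in this range, the algorithm never stops and $\|x^k-x^*\|\ge2^{-k}y_1^0$. The linear rate in Theorem 5.4 therefore cannot be replaced by a superlinear one.

## 7. Concluding remarks

For strictly convex problems of the form (1.1), the exterior Newton method needs no nondegeneracy assumption. It detects infeasibility in finitely many iterations or converges at least linearly, and for almost every linear term the convergence is quadratic. The rates are asymptotic, and we give no polynomial bound on the number of iterations.

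When $\mathcal K\ne\{0\}$, our results require $\tau_1<1$ and regularity, which for linear programs is a form of dual nondegeneracy. An arbitrarily small perturbation $c'$ of $c$ makes a problem regular. The solution $x'$ of the perturbed problem is feasible for (1.1) and satisfies $q(x')\le q(x^*)+2\|c-c'\|_1$. For a linear program, $x'$ is exactly optimal once the perturbation is small enough, because the feasible set has finitely many vertices. Whether the unperturbed iteration converges on every feasible semidefinite problem remains open.
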